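# A Short Proof of the Computational Tractability of Robust Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust bandit, the true hypothesis only constrains the environment, and an adversary settles whatever the constraints leave open. Kosoy and Pathak [10] recently proved that linear robust bandits over Euclidean balls have a polynomial-time learner with $\tilde O(\sqrt T)$ regret. Their proof uses adaptively stopped blocks, a confidence ellipsoid, a minimax theorem, and Bienstock's algorithm for nonconvex quadratically constrained programs. We prove the same theorem without any of these. Our learner multiplies one matrix by a rank-one perturbation of the identity in each round. Its regret bound follows from a determinant identity and a second-moment calculation, and it can be implemented by solving linear systems. The argument also improves the dependence on the dimensions and on the transversality constant from quadratic to linear.

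## 1 Introduction

An agent rarely has a hypothesis that describes its environment completely, least of all when that environment contains other agents. Guarantees that assume realizability say nothing about such an agent. Agnostic guarantees drop the assumption, but in interactive problems they are often unattainable.

Robust bandits, introduced by Kosoy [9] under the name imprecise bandits, take a middle course. A hypothesis assigns a set of outcome distributions to each arm, and the learner must earn as much as the true hypothesis can guarantee. The first regret bounds for this model [2, 9] left running time aside. Kosoy and Pathak [10] then found a linear case that can be learned in polynomial time, and showed that several neighbouring cases are NP-hard.

Their upper bound overcomes two obstacles. The first is noise. Only the *means* of the outcomes obey the unknown constraints, so a Gram matrix of raw observations grows even in the forbidden directions. They therefore average over blocks with a data-dependent stopping rule. They count the blocks, bound the overshoot at each stopping time, and derive a confidence ellipsoid from concentration on all time intervals. The second obstacle is the choice of arm, which is a nonconvex max-min problem. They dualize it, solve the resulting program with Bienstock's algorithm [3], and repair the slightly infeasible output.

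**Our results** We give a self-contained proof of the main theorem of [10], with a smaller regret bound. The main new ingredient is the update
$$M_t=M_{t-1}(I+u_tw_t^\top),$$
where $w_t$ records the observation and $u_t$ is a Lagrange multiplier chosen before that observation is made. Regret makes $\det M_t$ grow exponentially, while the norm of $M_t$ grows only linearly. Meanwhile $M_t$ maps the correct multiplier to a martingale, whose variance cancels against a term already present in the regret. Thus nothing has to be averaged and no tail bound is needed. For the choice of arm, we replace Bienstock's algorithm with a grid search over two scalars. No result from the literature is used beyond basic linear algebra, calculus and probability.

## 2 Setting

We use the model of [10]. There is an arm set $X$, an outcome set $D$, a reward function $r$, and a class $H$ of hypotheses. Each hypothesis maps arms to nonempty closed convex sets of distributions on $D$. The learner is given all of these and the horizon $T$, but not the true hypothesis $h^\star\in H$. Round $t$ goes as follows.

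1. The learner selects $x_t\in X$.
2. The adversary, who may use the whole history and $x_t$, selects $P_t\in h^\star(x_t)$.
3. The learner observes $y_t\sim P_t$ and earns $r(x_t,y_t)$.

The benchmark and the regret are
$$V^\star=\max_{x\in X}\min_{P\in h^\star(x)}\mathbb E_{y\sim P}\,r(x,y),\qquad R_T=TV^\star-\mathbb E\sum_{t=1}^T r(x_t,y_t).$$

**Computational tractability.** A policy computes the next arm from the history and from a description $\phi$ of the instance, of length $|\phi|$. We count bit operations. As in [10, Appendix B.1], outcomes are rational vectors whose bit length is polynomial in $|\phi|$ and $T$.

### 2.1 Linear Robust Bandits

From now on $X\subset\mathbb R^{d_X}$ and $D\subset\mathbb R^{d_D}$ are Euclidean balls, $R_D$ is the radius of $D$, and $r(x,y)=a^\top x+b^\top y$. Let $C_r$ be the range of $r$ on $X\times D$, and let $q=1+d_X+d_D$. Norms are Euclidean for vectors and spectral for matrices.

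At arm $x$, the true hypothesis allows every distribution on $D$ whose mean lies in
$$K(x)=\{y\in D:\ Cy+Bx+d=0\}.$$
The coefficients $B,C,d$ are unknown. They may be anything that satisfies the following two conditions at every arm $x$.

- *Feasibility:* $K(x)\neq\varnothing$.
- *Transversality:* if $Cp+Bx+d=0$ and $p\notin D$, then $\operatorname{dist}(p,D)\ge S\operatorname{dist}(p,K(x))$.

The description $\phi$ lists the dimensions, the number of constraints, the centres and radii of the balls, $a$, $b$, the cutoff $S\in(0,1]$, and a bound $C_{\max}\ge C_r$. All of these are rational, and $S^{-1}$ and $C_{\max}$ are integers written in unary.

**Theorem 1 (efficient $\sqrt T$ learning).** *Let $G=R_D\|b\|/S$, so that $G\le C_r/(2S)$. Linear robust bandits have a deterministic policy whose running time is polynomial in $|\phi|$ and $T$, and which satisfies*
$$R_T\le\bigl(1+5G\sqrt T\bigr)\bigl(q\ln(1+2T)+2\bigr)$$
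*for all horizons, true hypotheses and adversaries.*

This implies [10, Theorem 1]. It also implies the precise dependence that accompanies that theorem, which in our notation is $R_T\le\tilde O\bigl(q(1+G^2d_D)\sqrt T\bigr)+O(C_r/T)$ [10, Theorem 21]. The exponent of $T$ cannot be lowered, because the model includes stochastic linear bandits [10, Remark 2 and Theorem 3].

## 3 Related work

**Robust bandits** The closest work is [10], which contains the only earlier proof of the theorem that we know of. We keep its lifting $(x,y)\mapsto(1,x,y)$. Our score has the shape of the dual formula in its Lemma 22, although we start from that formula rather than derive it. Our Lemma 2 plays the role of its Lemma 12 and uses feasibility in the same way. The matrix update, the regret analysis and the solver are different. The learners of [2, 9] cover more general classes, with no bound on running time.

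**Optimism and potentials** Maximizing a promised value minus a penalty for disagreeing with the data is the reward-biased method of Kumar and Becker [11]; see [8] for linear bandits. Log-determinant potentials are standard for linear bandits [1, 5], where they are applied to a symmetric Gram matrix. Our use of $\ln(1+g)\ge g-g^2$ follows the analysis of the Prod algorithm [4].

**Multiplicative rank-one updates** Products of rank-one perturbations of the identity appear in Shor's space dilation methods [13] and in the rescaled perceptron [6]. Multiplying a noisy vector by a quantity fixed in advance, rather than by itself, is the idea behind instrumental variables. We have not seen these ideas combined into the update used here.

**Trust regions** Optimizing a quadratic over a single ball is the classical trust-region problem, which is well known to be tractable [7, 12]. Lemma 7 is a weak form of this fact, based on the usual optimality conditions [12]. We prove it to keep the bit complexity self-contained, and claim no novelty for it.

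## 4 Warmup: A Known Hypothesis

We begin with two normalizations. An affine change of coordinates makes $X$ and $D$ the unit balls about the origin. It preserves $S$, multiplies $b$ by $R_D$, and shifts the reward by a constant, which we discard. Next, divide the reward by the least integer $\lambda>5G\sqrt T$, which can be found by comparing squares. We then have
$$\|b\|\le\frac{S}{5\sqrt T},\qquad \|a\|\le C_{\max}.\tag{1}$$
Since $\lambda\le1+5G\sqrt T$, it suffices to achieve $R_T\le q\ln(1+2T)+2$ in the new units.

Let $w(x,y)=(1,x,y)\in\mathbb R^q$, so that $\|w(x,y)\|^2\le3$ on $X\times D$. For a *multiplier* $u=(u_0,u_X,u_D)\in\mathbb R^q$, define
$$F(x,u)=\min_{y\in D}\bigl[r(x,y)+u^\top w(x,y)\bigr]=a^\top x+u_0+u_X^\top x-\|b+u_D\|.\tag{2}$$
If $u^\top w(x,y)$ has mean zero under every allowed distribution, then arm $x$ earns at least $F(x,u)$ in expectation. A learner who knew the hypothesis could certify the value $V^\star$ in this way with a short multiplier.

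**Lemma 2.** *There are $x^\star\in X$ and $u^\star\in\mathbb R^q$ such that*

- *(a) $u^{\star\top}w(x,y)=0$ for all $x\in X$ and $y\in K(x)$;*
- *(b) $F(x^\star,u^\star)=V^\star$;*
- *(c) $\|u^\star\|^2\le 1/(3T)$.*

*Proof.* Let $x^\star$ be an optimal arm, let $N=\ker C$, and let $b_N$ be the orthogonal projection of $b$ onto $N$. The set $K(x^\star)$ is a ball in an affine space $c+N$, with centre $c\in N^\perp$ and radius $\rho=\sqrt{1-\|c\|^2}$. Hence
$$V^\star=r(x^\star,c)-\rho\|b_N\|.$$

Suppose $N\ne\{0\}$. Apply transversality to a point of $c+N$ at distance $\tau>\rho$ from $c$. This gives
$$S(\tau-\rho)\le\sqrt{1+\tau^2-\rho^2}-1\le\tfrac12(\tau^2-\rho^2).$$
Dividing by $\tau-\rho$ and letting $\tau\downarrow\rho$ shows that $\rho\ge S$. Put $\beta=\|b_N\|/\rho$ in this case, and $\beta=0$ if $N=\{0\}$. In both cases $\|b_N\|=\beta\rho$ and $\|b_N-\beta c\|=\beta\le\|b\|/S$.

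The vector $b_N-b-\beta c$ lies in $N^\perp$, so it equals $C^\top\xi$ for some $\xi$. Set $u^\star=(d^\top\xi,B^\top\xi,C^\top\xi)$. Then $u^{\star\top}w(x,y)=\xi^\top(Cy+Bx+d)$, which proves (a).

Since $c\in K(x^\star)$, we have $u^{\star\top}w(x^\star,y)=u_D^{\star\top}(y-c)$. This proves (b), because
$$F(x^\star,u^\star)=r(x^\star,c)+\min_{y\in D}(b_N-\beta c)^\top(y-c)=r(x^\star,c)-\beta+\beta\|c\|^2=V^\star.$$

Finally, feasibility and (a) give $|u_0^\star+u_X^{\star\top}x|\le\|u^\star_D\|$ for every $x\in X$, so $|u_0^\star|+\|u_X^\star\|\le\|u_D^\star\|$. Therefore
$$\|u^\star\|^2\le2\|u_D^\star\|^2\le2(\|b\|+\beta)^2\le8\|b\|^2/S^2,$$
and (c) follows from (1). ∎

## 5 A $\sqrt T$ learner

The learner does not know $u^\star$, so it guesses a multiplier optimistically. A guess $u_t$ promises the reward $F(x_t,u_t)$, and by (2) the actual reward falls short of this by at most $u_t^\top w(x_t,y_t)$. We keep a matrix $M$ that stretches the guesses for which this quantity is positive, and we charge each guess $u$ the penalty $\|Mu\|^2$.

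> **Algorithm 1.**
>
> Set $M_0=I_q$. For $t=1,\dots,T$:
>
> 1. Choose $(x_t,u_t)\in X\times\mathbb R^q$ that maximizes, to within $1/(3T)$, the score
> $$\Phi_t(x,u)=F(x,u)-3\|u\|^2-\|M_{t-1}u\|^2.$$
> 2. Play $x_t$, observe $y_t$, and let $w_t=w(x_t,y_t)$.
> 3. Set $M_t=M_{t-1}(I_q+u_tw_t^\top)$.

**Theorem 3.** *Under the normalization (1), Algorithm 1 has regret $R_T\le q\ln(1+2T)+2$.*

Write $r_t=r(x_t,y_t)$, $g_t=u_t^\top w_t$ and $z_t=M_{t-1}u_t$. The update gives
$$M_t=M_{t-1}+z_tw_t^\top,\qquad \det M_t=(1+g_t)\det M_{t-1}.\tag{3}$$
Since $F(x_t,u_t)\le r_t+g_t$ and $g_t^2\le3\|u_t\|^2$, step 1 ensures that
$$\Phi_t(x,u)-\frac1{3T}\le r_t+g_t-g_t^2-\|z_t\|^2\qquad\text{for all }(x,u)\in X\times\mathbb R^q.\tag{4}$$
We will apply (4) once with $u=0$ and once with $u=u^\star$.

**Lemma 4.** *After any $t\le T$ rounds, with any outcomes in $D$,*
$$\|M_t\|\le1+2t\qquad\text{and}\qquad\sum_{i=1}^t(g_i-g_i^2)\le q\ln(1+2t).$$

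*Proof.* In round $i$ we have $\Phi_i(x_i,0)=a^\top x_i-\|b\|\ge r_i-2\|b\|$. So (4) and (1) give $g_i-g_i^2-\|z_i\|^2\ge-\frac25-\frac13\ge-\frac34$, that is,
$$\bigl(g_i-\tfrac12\bigr)^2+\|z_i\|^2\le1.$$
Thus $\|z_i\|\le1$, and the first claim follows from (3) and $\|w_i\|\le2$. Also $g_i\ge-\frac12$, and on this range $g-g^2\le\ln(1+g)$. By (3), the sum is therefore at most $\ln\det M_t\le q\ln\|M_t\|$. ∎

The next lemma shows that, up to a constant, the correct multiplier is penalized no more than the learner's own guesses are.

**Lemma 5.** $\displaystyle\ \mathbb E\sum_{t=1}^T\|M_{t-1}u^\star\|^2\le\frac13+\mathbb E\sum_{t=1}^T\|z_t\|^2.$

*Proof.* By (3), $M_tu^\star=M_{t-1}u^\star+(w_t^\top u^\star)z_t$. Condition on everything that happens before $y_t$ is drawn, which fixes $M_{t-1}$, $z_t$, $x_t$ and $P_t$. The scalar $w_t^\top u^\star$ has mean zero by Lemma 2(a), and its square is at most $1/T$ by Lemma 2(c). Hence
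$$\mathbb E\|M_tu^\star\|^2\le\mathbb E\|M_{t-1}u^\star\|^2+\frac1T\,\mathbb E\|z_t\|^2.$$
Since $\|M_0u^\star\|^2\le\frac1{3T}$, each of the $T$ terms $\mathbb E\|M_{t-1}u^\star\|^2$ is at most $\frac1{3T}+\frac1T\,\mathbb E\sum_{i=1}^T\|z_i\|^2$. ∎

*Proof of Theorem 3.* Take $(x,u)=(x^\star,u^\star)$ in (4). By Lemma 2(b) and (c),
$$V^\star-r_t\le(g_t-g_t^2)+\bigl(\|M_{t-1}u^\star\|^2-\|z_t\|^2\bigr)+\frac4{3T}.$$
Sum over $t$ and take expectations. By Lemmas 4 and 5, the three terms contribute at most $q\ln(1+2T)$, $\frac13$ and $\frac43$. ∎

### 5.1 Computational tractability

It remains to carry out step 1. With $A=3I_q+M_{t-1}^\top M_{t-1}$, the score is $\Phi(x,u)=F(x,u)-u^\top Au$. Its only non-quadratic term is $\|b+u_D\|$, and we can guess the value of this term on a grid. We can then eliminate $u$ by solving a linear system, which leaves a quadratic in $x$ to be maximized over one ball.

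**Lemma 6.** *Given a rational symmetric matrix $A\succeq3I_q$ and an integer $k\ge2$, one can compute a rational pair $(x,u)$ with $x\in X$, $\|u\|\le1$ and $\Phi(x,u)\ge\sup_{X\times\mathbb R^q}\Phi-2/k$. The time is polynomial in $k$, $C_{\max}$ and the bit lengths of $A$, $a$ and $b$.*

Appendix A proves this lemma and checks that the entries of $M_t$ stay short, which completes the proof of Theorem 1.

## 6 Discussion and open problems

The proof never estimates the constraints or bounds a distance to them. It follows a single vector, $M_tu^\star$, and needs only its second moment. This is also why the dimension enters the regret just once, through the determinant.

The learner of [10] has some features, beyond those asserted in its main theorem, that we do not claim for ours. It does not read $S$ from the input, it has a high-probability guarantee, and it changes arms only $O(q\log T)$ times. Can these be obtained with an equally short argument? We also do not know whether the factor $S^{-1}$ in Theorem 1 is necessary when $D$ is a ball.

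## AI Disclosure

The proofs and the text of this paper were produced by Claude, an AI model made by Anthropic.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems* 24, 2011.

[2] A. Appel and V. Kosoy. Regret bounds for robust online decision making. In *Proceedings of the 38th Conference on Learning Theory*, pages 64–146, 2025.

[3] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization*, 26(1):488–498, 2016.

[4] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

[5] V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *Proceedings of the 21st Conference on Learning Theory*, pages 355–366, 2008.

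[6] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114:101–114, 2008.

[7] E. Hazan and T. Koren. A linear-time algorithm for trust region problems. arXiv:1401.6757, 2014.

[8] Y.-H. Hung, P.-C. Hsieh, X. Liu, and P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. arXiv:2010.04091, 2020.

[9] V. Kosoy. Imprecise multi-armed bandits: Representing irreducible uncertainty as a zero-sum game. *Journal of Machine Learning Research*, 26(184):1–75, 2025.

[10] V. Kosoy and V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.

[11] P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control*, 27(1):137–146, 1982.

[12] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4(3):553–572, 1983.

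[13] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

## A Computational tractability and finite-precision implementation

We first maximize a quadratic over a ball. Inverse-polynomial accuracy is all we need, so a grid search is enough.

**Lemma 7.** *Let $f(x)=x^\top Qx+2p^\top x$ on $\mathbb R^n$, where $Q\succeq0$ and $p$ are rational. Let $L$ and $k$ be positive integers with $\|Q\|,\|p\|\le L$. One can compute a rational point of the unit ball at which $f$ is within $1/k$ of its maximum over that ball. The time is polynomial in $L$, $k$ and the bit lengths of $Q$ and $p$.*

*Proof.* Let $\delta=1/(8Lk)$. Take each of the $2n$ vectors $\tilde p=p\pm\delta e_i$, where the $e_i$ are the coordinate vectors, and each multiple $\mu$ of $\delta^2/n$ in $[0,3L]$. Compute $x(\mu)=(\mu I-Q)^{-1}\tilde p$ whenever the inverse exists. Among the candidates that lie in the ball, return one with the largest value of $f$. This requires polynomially many rational linear solves.

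To see that some candidate is good, let $\theta\in[0,L]$ be the largest eigenvalue of $Q$, with unit eigenvector $v$. Some coordinate of $v$ has absolute value at least $1/n$, so some $\tilde p$ satisfies $|v^\top\tilde p|\ge\delta/n$. Fix this $\tilde p$. Then $\|x(\theta+\delta/n)\|\ge1$ and $\|x(3L)\|\le(L+\delta)/(2L)\le1$. By continuity, $\|x(\mu_0)\|=1$ for some $\mu_0\in[\theta+\delta/n,3L]$.

Let $\tilde f(x)=x^\top Qx+2\tilde p^\top x$. The unit vector $x(\mu_0)$ is the stationary point of the concave function $\tilde f(x)-\mu_0\|x\|^2$, and $\mu_0>0$, so it maximizes $\tilde f$ on the ball. Since $|f-\tilde f|\le2\delta$ there, it maximizes $f$ to within $4\delta$.

Now round $\mu_0$ up to the grid, which contains $3L$. In an orthonormal eigenbasis of $Q$, this multiplies each coordinate of $x(\mu_0)$ by a factor in $[1-\delta,1]$, because $\mu_0-\theta\ge\delta/n$. The resulting candidate lies in the ball and is within $\delta$ of $x(\mu_0)$. As $f$ is $4L$-Lipschitz on the ball, the total loss is at most $4\delta+4L\delta\le1/k$. ∎

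*Proof of Lemma 6.* By (2), $\Phi(x,u)\le\Phi(x,0)+\sqrt3\|u\|-3\|u\|^2$, which is less than $\Phi(x,0)-1$ when $\|u\|>1$. So $\Phi$ attains its supremum, and every pair within $1$ of the supremum has $\|u\|\le1$.

For $s\in\{1/k,2/k,\dots,2\}$, define
$$\Phi_s(x,u)=\Phi(x,u)-\frac{(\|b+u_D\|-s)^2}{2s}\le\Phi(x,u).$$
At a maximizer of $\Phi$ we have $\|b+u_D\|\le2$, so for some $s$ the subtracted term is at most $1/(2k)$. It therefore suffices to maximize each $\Phi_s$ to within $1/k$ and return the pair with the largest value found.

Expanding the square cancels the term $-\|b+u_D\|$ of $\Phi$ and leaves a quadratic with rational coefficients:
$$\Phi_s(x,u)=a^\top x+u^\top\ell(x)-u^\top Wu-\frac{\|b\|^2}{2s}-\frac s2,$$
where
$$\ell(x)=(1,x,-b/s),\qquad W=A+\frac1{2s}\operatorname{diag}(0,0,I_{d_D})\succeq3I_q.$$
For fixed $x$, the best multiplier is $u=\frac12W^{-1}\ell(x)$. Its value is $a^\top x+\frac14\ell(x)^\top W^{-1}\ell(x)$ plus a constant, which is a convex quadratic in $x$. Since $\|W^{-1}\|\le\frac13$, $\|a\|\le C_{\max}$ and $\|b/s\|\le k$, Lemma 7 applies with $L=C_{\max}+k$. ∎

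*Proof of Theorem 1.* In round $t$, apply Lemma 6 to $\Phi_t$ with $k=9T$. Obtain $(x_t,u_t)$ by rounding each coordinate of the output toward zero to $m$ binary places. This keeps the pair in $X\times\{u:\|u\|\le1\}$.

On this set, $\Phi_t$ is Lipschitz with constant $O(\|a\|+\|A\|)$, which is $O(C_{\max}+T^2)$ by Lemma 4 applied to the earlier rounds. So a single choice $m=O(\log(qT|\phi|))$ makes the rounding loss at most $1/(9T)$ in every round. The total error is at most $2/(9T)+1/(9T)=1/(3T)$, as step 1 requires. Theorem 3 now applies, and multiplying its bound by $\lambda$ gives the claimed regret.

Because $m$ is the same in every round, the factors $I_q+u_tw_t^\top$ have bit length bounded by one polynomial in $|\phi|$ and $T$. Each $M_t$ is a product of at most $T$ such factors, so it also has polynomial bit length, and we store it exactly. Every round therefore takes polynomial time. Since the policy is deterministic, it can recover $M_t$ from the history by replaying the earlier rounds. ∎
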